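# Optimal distributed channel access for networked estimation: symmetry breaking and the critical dimension of the mean-field regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In a basic model of networked estimation, $n$ sensors with iid observations decide on their own whether to transmit, and all packets are lost if more than $k\sim\kappa n$ of them do, where $0<\kappa<1$. Existing designs for large $n$ give every sensor the same threshold policy. We minimize the mean-squared error over all decentralized policies. For any fixed continuous positive density with finite variance, we find the optimal error up to $o(\sqrt{\log n/n})$. On some Gaussian mixtures, identical policies miss it by an arbitrarily large factor. For an open dense set of densities and all large $n$, every exactly optimal design uses at most two threshold policies.

When the dimension grows with $n$, there is a sharp transition. For standard Gaussian observations in $\mathbb R^d$ it occurs at $d=c(\kappa)\,n/\log n$, where $c(\kappa)$ is explicit and $c(1/2)=4/\pi$. If $d$ stays below this value by any constant factor, the unique optimal design for large $n$ is a common threshold. If $d$ stays above it by any constant factor, every optimal design for large $n$ follows a fixed schedule, except with exponentially small probability.

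## 1. Introduction

Sensors that share a wireless medium can be given access to it in two ways. They can follow a fixed schedule, which causes no collisions but ignores what they have measured. Alternatively, each sensor can decide whether its own measurement is worth sending, which favors informative data but makes the load random. A designer needs to know which is better, and whether some other arrangement beats both.

We study this question in the model of Vasconcelos (2021), where $n$ sensors with iid observations share a collision channel of capacity $k$, and $k/n\to\kappa\in(0,1)$. That paper gives all sensors the same policy, passes to the mean-field limit, and shows how to compute and learn a locally optimal threshold rule. It asserts that a common policy entails no loss. The problem is not convex, however, so its symmetry need not be inherited by its solutions.

The theory of exchangeable teams provides exchangeable optimal policies for finitely many agents, and asymptotic optimality of identical randomized ones (Sanjari et al., 2023). There are related results in decentralized detection (Tsitsiklis, 1988; Sanjari et al., 2025). Such results do not identify the optimum at finite $n$. Nor does private randomization restore symmetry here, because the receiver must know which policy a silent sensor used. In networked control, Blind and Allgöwer (2013) compared particular protocols and found that collisions can cancel the advantage of event triggering over a schedule.

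Estimation over a collision channel of unit capacity was introduced by Vasconcelos and Martins (2017). They proved that threshold policies are optimal, leaving the thresholds to a non-convex search. For general capacity and symmetric scalar densities, Zhang et al. (2022) proved that the error is quasi-convex in a threshold assumed common to all sensors. Zhang and Vasconcelos (2023) solved a limiting problem with Gaussian data and a jammer. To our knowledge, the global optimum of a large finite system has not been determined before, even for scalar Gaussian data.

We first fix a continuous positive density with finite variance. Theorem 1 gives the mean-field limit and its leading finite-size correction. The limit can be smaller, by an arbitrarily large factor, than the one stated by Vasconcelos (2021). Theorem 2 and Proposition 2 describe the exact optimizers for all large $n$: generic densities need at most two policies, and one suffices when $\log f$ has a negative definite Hessian.

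Our main results let the dimension grow. Suppose that $\|X\|^2$ is asymptotically normal and that no direction dominates. Theorem 3 locates the effective dimension
$$
D_c=\frac{2\,\phi(\Phi^{-1}(\kappa))^2}{\kappa(1-\kappa)}\,\frac{n}{\log n}\tag{1}
$$
at which the leading-order benefit of observation-driven access disappears. Here $\phi$ and $\Phi$ are the standard normal density and distribution function. For Gaussian data and large $n$, Theorem 4 identifies the optimizers on both sides: a unique common threshold below $D_c$, and a fixed schedule, up to an exponentially unlikely event, above it.

## 2. Problem setup

Let $X_1,\dots,X_n$ be iid copies of $X\in\mathbb R^d$ with density $f$. Every density in this paper is *admissible*: continuous, everywhere positive, and with finite second moment. The problem is translation invariant, so we take $\mathbf EX=0$ and write $\sigma^2=\mathbf E\|X\|^2$. The capacity $k=k(n)$ satisfies $\kappa_n=k/n\to\kappa\in(0,1)$.

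A policy is a measurable map $\gamma_i:\mathbb R^d\to[0,1]$, and policies that agree almost everywhere are identified. Sensor $i$ transmits ($U_i=1$) with probability $\gamma_i(X_i)$, using private randomness. Let $N=\sum_iU_i$. If $N\le k$, the receiver gets the transmitted values and the identities of their senders. Otherwise it learns only that a collision occurred. By independence, the conditional mean has the form
$$
\hat X_i=\begin{cases}X_i,&N\le k,\ U_i=1,\\ \theta_i,&N\le k,\ U_i=0,\\ \alpha_i,&N>k.\end{cases}
$$
A *design* is a choice of all $\gamma_i,\theta_i,\alpha_i$. Its error is $\mathcal J_n=\frac1n\sum_i\mathbf E\|X_i-\hat X_i\|^2$, and $\mathcal J_n^\star$ is the least error. Shared randomness cannot lower $\mathcal J_n^\star$, since we may condition on it.

For a set $S$ of sensors let $N_S=\sum_{j\notin S}U_j$, abbreviated $N_i$, $N_{ij}$, and so on. With the convention $0/0=0$, put
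$$
p_i=1-q_i=\mathbf EU_i,\qquad m_i=\mathbf E[U_iX_i],\qquad s_i=\mathbf E[U_i\|X_i\|^2],\qquad g_i=s_i+\|m_i\|^2/q_i,
$$
$$
a_i=\mathbf P(N_i\le k-1),\qquad b_i=\mathbf P(N_i=k),\qquad \eta=\mathbf P(N>k),\qquad V=\sum_ip_iq_i.
$$
Averages over sensors are written $\bar p$ and $\bar g$. All asymptotic estimates are uniform in the sensor indices, and $c,C$ denote positive constants.

**Lemma 1.** *For given policies, the best estimator has $\theta_i=-m_i/q_i$ and $\alpha_i=b_im_i/\eta$. Its gain $\Gamma=n(\sigma^2-\mathcal J_n)$ satisfies*
$$
\Gamma=\sum_i\Big[a_is_i+(a_i+b_i)\frac{\|m_i\|^2}{q_i}+\frac{b_i^2\|m_i\|^2}{\eta}\Big],\tag{2}
$$
$$
\bar g\,\mathbf P(N\le k-1)\le\Gamma/n\le\bar g\,\mathbf P(N\le k+1).\tag{3}
$$
*An optimal design exists.*

**Proof.** Since $\mathbf E[(1-U_i)X_i]=-m_i$, we have $\mathbf E[X_i\mathbf 1(N>k)]=b_im_i$. This gives the conditional means, and $\Gamma=\sum_i\mathbf E\|\hat X_i\|^2$ gives (2).

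Because $\eta\ge p_ib_i$, the third term in (2) is at most $b_i\|m_i\|^2/p_i\le b_is_i$. The $i$-th summand therefore lies between $a_ig_i$ and $(a_i+b_i)g_i$, which gives (3).

The attainable triples $(p_i,m_i,s_i)$ form a compact set, by weak-* compactness of the set of policies. The gain is continuous in these triples, also where a denominator vanishes, because $\|\mathbf E[X\mathbf 1_A]\|^2/\mathbf P(A)\le\mathbf E[\|X\|^2\mathbf 1_A]\to0$ as $\mathbf P(A)\to0$. ∎

We always use this estimator, so that $\sigma^2-g_i=\mathbf E[(1-U_i)\|X_i-\theta_i\|^2]$.

Write $\bar\Phi=1-\Phi$. For any sum $N$ of independent Bernoulli variables with variance $V>0$, and any integer $t$, the Berry–Esseen and local limit theorems (see Pitman, 1997) give
$$
\Big|\mathbf P(N>t)-\bar\Phi\Big(\frac{t-\mathbf EN}{\sqrt V}\Big)\Big|\le\frac C{\sqrt V},\qquad
\Big|\mathbf P(N=t)-\frac1{\sqrt V}\phi\Big(\frac{t-\mathbf EN}{\sqrt V}\Big)\Big|\le\frac CV,\tag{4}
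$$
with $C$ absolute. Since $\log\bar\Phi(t)\sim-t^2/2$ and $\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, the first bound has two consequences.

- **(F1)** If $V\ge n/\log^3n$ and $\mathbf P(N>k+1)=O(\sqrt{\log n/n})$, then $k-\mathbf EN\ge(1-o(1))\sqrt{V\log n}$.
- **(F2)** If $V\ge cn$ and $k-\mathbf EN\ge\sqrt{V\log n}$, then $\mathbf P(N\ge k)=O(n^{-1/2})$.

A *threshold policy* has the form $\gamma_{\theta,\lambda}(x)=\mathbf 1(\|x-\theta\|^2>\lambda)$. Let $p(\theta,\lambda)$ be its transmission probability. Following Vasconcelos (2021), let $\ell(\theta,\lambda)=\mathbf E\min\{\|X-\theta\|^2,\lambda\}$. Define
$$
\Lambda(\lambda)=\min_\theta\ell(\theta,\lambda),\qquad \mathcal J_\infty(u)=\max_{\lambda\ge0}\{\Lambda(\lambda)-\lambda u\},\quad 0<u<1.
$$

For $\lambda>0$ we have $\ell<\lambda$, while $\ell\to\lambda$ as $\|\theta\|\to\infty$, locally uniformly in $\lambda$. The minimum is therefore attained, on a compact set. Since $\partial_\lambda\ell=p(\theta,\lambda)$ is strictly decreasing in $\lambda$, the function $\Lambda$ is strictly concave. It is also 1-Lipschitz, bounded by $\sigma^2$, and has slope one at zero. Hence the maximizer $\lambda(u)>0$ is unique and continuous in $u$, and $\mathcal J_\infty'(u)=-\lambda(u)$.

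Let $p_-(u)$ and $p_+(u)$ be the least and greatest values of $p(\theta,\lambda(u))$ over the minimizers $\theta$. By Danskin's theorem they are the one-sided derivatives of $\Lambda$ at $\lambda(u)$, so $0<p_-(u)\le u\le p_+(u)<1$. The mixture of these two values with mean $u$ gives $p(1-p)$ the average
$$
v(u)=u(1-u)-(p_+(u)-u)(u-p_-(u))>0.
$$
This function is continuous. Indeed, the intervals $[p_-,p_+]$ belonging to $u$ and $u'$ are equal or disjoint, and in the second case both subtracted products are at most $|u-u'|$.

We write $\lambda^\star,p_\pm,v$ for the values at $u=\kappa$, and $\mathcal M$ for the set of minimizers of $\ell(\cdot,\lambda^\star)$.

**Theorem 1 (Mean-field limit and finite-size correction).** *For every fixed admissible density,*
$$
\mathcal J_n^\star=\mathcal J_\infty(k/n)+(\lambda^\star+o(1))\sqrt{\frac{v\log n}{n}}.
$$

**Proof.** For any policy $\gamma$, with associated $p,g,\theta$, and any $\lambda\ge0$,
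$$
\sigma^2-g+\lambda p=\ell(\theta,\lambda)+\mathbf E\Big[|\gamma(X)-\gamma_{\theta,\lambda}(X)|\,\big|\|X-\theta\|^2-\lambda\big|\Big]\ge\Lambda(\lambda).\tag{5}
$$
Call the slack in (5) at $\lambda=\lambda^\star$ the *deficit* of $\gamma$. Thin spherical shells of a given radius have uniformly small probability. Consequently,
$$
\text{deficit}\to0\quad\Longrightarrow\quad\operatorname{dist}(\theta,\mathcal M)\to0\ \text{ and }\ p-p(\theta,\lambda^\star)\to0.\tag{6}
$$

*Upper bound.* Fix $\varepsilon>0$ and let $u=\kappa_n-(1+\varepsilon)\sqrt{v\log n/n}$. Divide the sensors between two threshold policies attaining $p_\pm(u)$, in the proportions that give mean $u$, rounded to integers. Then $\mathbf EN=nu+O(1)$ and $V\sim nv$. Equality holds in (5) at $\lambda(u)$, so $\sigma^2-\bar g=\mathcal J_\infty(u)+O(1/n)$. By (3) and (F2),
$$
\mathcal J_n^\star\le\mathcal J_\infty(u)+O(n^{-1/2})=\mathcal J_\infty(\kappa_n)+(1+\varepsilon)(\lambda^\star+o(1))\sqrt{v\log n/n}.
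$$

*Lower bound.* Take optimal designs, and let $\zeta=\mathbf P(N>k+1)$. We have $\mathcal J_\infty(\kappa)<\sigma^2$. The upper bound and (3) thus show that $\bar g$ and $1-\zeta$ are bounded away from zero. Chebyshev's inequality then gives $\bar p\le\kappa_n+O(n^{-1/2})$. By (3) and (5),
$$
\mathcal J_n^\star\ge\sigma^2-\bar g+\zeta\bar g\ge\mathcal J_\infty(\kappa_n)+\lambda(\kappa_n)(\kappa_n-\bar p)+\zeta\bar g.\tag{7}
$$
Comparing with the upper bound, both $\zeta$ and $|\kappa_n-\bar p|$ are $O(\sqrt{\log n/n})$, and the average deficit tends to zero.

By (6), all but $o(n)$ of the $p_i$ lie within $o(1)$ of $[p_-,p_+]$. On this interval $p(1-p)$ lies above its chord, so $V/n\ge v-o(1)$. Now (F1) gives $\kappa_n-\bar p\ge(1-o(1))\sqrt{v\log n/n}$, and (7) completes the proof. ∎

The proof, together with (4), also shows that optimal designs satisfy
$$
V\ge cn,\qquad k-\mathbf EN=o(n),\qquad\eta\to0,\qquad\bar g\ge c\sigma^2.\tag{8}
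$$

**Remark (The cost of symmetry is a duality gap).** The single-policy program of Vasconcelos (2021, Theorem 1) minimizes $\sigma^2-g$ subject to $p\le\kappa$. Its value is $\inf_\theta\max_\lambda\{\ell(\theta,\lambda)-\lambda\kappa\}$, whereas $\mathcal J_\infty(\kappa)$ reverses the two operations. By (5) and (6), the values agree exactly when some $\theta\in\mathcal M$ has $p(\theta,\lambda^\star)=\kappa$. Convexification by many agents is a familiar effect (Aubin and Ekeland, 1976). Section 6 shows that here the ratio of the two values is unbounded.

## 3. Solving the optimization problem with finitely many sensors

Theorem 1 does not determine the optimal designs, since changing a few sensors has no effect on its expansion. To find them, we compute the harm that each sensor's transmission does to the others, which acts as a price. We then compare the prices faced by two sensors. The comparison needs a local estimate, obtained by the standard method of exponential tilting. Let $b=\mathbf P(N=k)$.

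**Lemma 2.** *Suppose $V\ge cn$ and $k-\mathbf EN=o(n)$. There is $\tau=(1+o(1))(k-\mathbf EN)/V$ such that, for $|S|\le3$ and each fixed integer $t$,*
$$
\mathbf P(N_S=k+t)\sim b,\qquad \mathbf P(N_S=k+t-1)-\mathbf P(N_S=k+t)=b\big[(1+o(1))\tau+O(n^{-1/2})\big].
$$
*Moreover, $b/\eta\to0$.*

**Proof.** Replace $p_j$ by $\tilde p_j=p_je^\tau/(q_j+p_je^\tau)$. The derivative of $\sum_j\tilde p_j$ in $\tau$ is the tilted variance $\tilde V$, which lies between $e^{-|\tau|}V$ and $e^{|\tau|}V$. Hence $\sum_j\tilde p_j=k$ for a $\tau$ of the stated size. The change of measure reads
$$
\mathbf P(N_S=k+t)=\tilde{\mathbf P}(N_S=k+t)\,e^{-\tau(k+t)}\prod_{j\notin S}(q_j+p_je^\tau).
$$
By (4), the tilted probability is $(2\pi\tilde V)^{-1/2}(1+O(n^{-1/2}))$. Dividing by the case $S=\emptyset$, $t=0$ gives
$$
\mathbf P(N_S=k+t)=b\,e^{-\tau t}\prod_{j\in S}(q_j+p_je^\tau)^{-1}\,(1+O(n^{-1/2})).
$$
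Both estimates follow because $\tau\to0$. Summing over $t=1,\dots,T$ gives $\eta\ge(T-o(1))b$ for every fixed $T$. ∎

A transmission by sensor $i$ affects the other sensors only when $N_i=k$. The expected increase in their total error is
$$
\mu_i=\sum_{l\ne i}\big[y_l\,\mathbf P(N_{il}=k-1)+y_l'\,\mathbf P(N_{il}=k)\big],
$$
where $y_l=\mathbf E[U_l\|X_l-\alpha_l\|^2]$ and $y_l'=q_l\|\theta_l-\alpha_l\|^2$. These weights are nonnegative and satisfy $y_l+y_l'=g_l+\|\alpha_l\|^2$. Put $\nu_i=\mu_i/a_i$ and $\mu=nb\bar g$.

**Proposition 1.** *Consider optimal designs satisfying (8), where the density may depend on $n$. For large $n$:*

*(a) $\gamma_i=\gamma_{z_i,\lambda_i}$, where*
$$
z_i=\theta_i+\frac{b_i}{a_i}(\theta_i-\alpha_i),\qquad\lambda_i=\nu_i+\frac{b_i(a_i+b_i)}{a_i^2}\|\theta_i-\alpha_i\|^2.
$$

*(b) $a_i\to1$, $\ b_i\sim b=O(1/n)$, $\ \nu_i\sim\mu=O(\sigma^2)$, and $|a_i-a_j|+|b_i-b_j|=O(b)|p_i-p_j|$.*

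*(c) $\sigma^2-g_i+\nu_ip_i\le\Lambda(\nu_i)+O(\sigma^2/n)$.*

*(d) With $\tau$ as in Lemma 2,*
$$
\nu_i-\nu_j=\mu(p_j-p_i)\big[(1+o(1))\tau+O(n^{-1/2})\big]+O(1/n)\big(|y_i-y_j|+|y_i'-y_j'|\big).
$$

**Proof.** By (4) and (8), $a_i\ge1-\eta-b\to1$. Fix the whole design except $(\gamma_i,\theta_i)$. Up to an additive constant, the total error is
$$
\Psi_i(\gamma,\theta)=\mathbf E\big[(1-\gamma(X))(a_i+b_i)\|X-\theta\|^2+\gamma(X)\big(b_i\|X-\alpha_i\|^2+\mu_i\big)\big],
$$
so $(\gamma_i,\theta_i)$ minimizes $\Psi_i$. Minimizing pointwise in $\gamma$ and completing the square gives (a). This reduction to one sensor follows Vasconcelos and Martins (2017).

Lemma 2 gives $b_i\sim b$ and $\|\alpha_l\|=o(\sigma)$. Since $\bar g\ge c\sigma^2$, it also gives $\mu_i\sim\mu$. Comparison with permanent silence shows $\mu_ip_i\le\Psi_i(0,0)\le\sigma^2$. Some sensor has $p_i\ge\kappa/2$, so $\mu=O(\sigma^2)$ and $b=O(1/n)$. The rest of (b) follows from
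$$
a_i-a_j=(p_i-p_j)\mathbf P(N_{ij}=k-1),\qquad b_i-b_j=(p_j-p_i)\big[\mathbf P(N_{ij}=k-1)-\mathbf P(N_{ij}=k)\big].
$$

For (c), compare $(\gamma_i,\theta_i)$ with a threshold policy and center attaining $\Lambda(\nu_i)$. The terms of $\Psi_i/a_i$ containing $b_i$ are nonnegative, and for this competitor they total $O(\sigma^2/n)$.

For (d), conditioning on $U_j$ and on $U_i$ gives, for $l\ne i,j$,
$$
\mathbf P(N_{il}=t)-\mathbf P(N_{jl}=t)=(p_j-p_i)\big[\mathbf P(N_{ijl}=t-1)-\mathbf P(N_{ijl}=t)\big].
$$
Insert this in $\mu_i-\mu_j$ and apply Lemma 2. The weights total $(1+o(1))n\bar g$, which produces the first term of (d). What remains is
$$
(y_j-y_i)\mathbf P(N_{ij}=k-1)+(y_j'-y_i')\mathbf P(N_{ij}=k),
$$
which is the second term. By (b), passing from $\mu_i$ to $\nu_i$ introduces a factor $1+o(1)$ and an error $O(\mu/n)|p_i-p_j|$. Both are absorbed in (d). ∎

Since $f$ is continuous, its moments over a ball are $C^1$ functions of the center and radius, with derivatives given by surface integrals. Let $T(z,\lambda)=\mathbf E[X\mid\|X-z\|^2\le\lambda]$. Then
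$$
\nabla_\theta\ell(z,\lambda)=2\big(1-p(z,\lambda)\big)\big(z-T(z,\lambda)\big),\tag{9}
$$
so $\ell$ is $C^2$ in $\theta$. Call $f$ *$r$-regular at $\kappa$* if $\mathcal M$ consists of $r$ points and $\nabla^2_\theta\ell(\cdot,\lambda^\star)$ is positive definite at each.

**Theorem 2 (Exact optimizers).** *Let $f$ be fixed and $r$-regular at $\kappa$. For all sufficiently large $n$, every optimal design uses at most $r$ distinct policies, and they are threshold policies. Their centers approach $\mathcal M$ and their thresholds tend to $\lambda^\star$.*

**Proof.** It suffices to treat an arbitrary sequence of optimal designs. By Proposition 1(b), $\mu$ is bounded and $\nu_i=\mu+o(1)$. Averaging part (c) over $i$ and using (5) gives
$$
\mathcal J_\infty(\kappa)\le\Lambda(\mu)-\mu\kappa+o(1).
$$
The maximizer is unique, so $\mu\to\lambda^\star$. Part (c) now shows that the deficit of *every* sensor tends to zero. By (6) and part (a), $\operatorname{dist}(z_i,\mathcal M)\to0$ and $\lambda_i\to\lambda^\star$.

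Let $z_i$ and $z_j$ be near the same $\theta^\star\in\mathcal M$, and put $\delta=\|z_i-z_j\|+|\lambda_i-\lambda_j|$. The quantities $p,m,s,\theta$ of the two sensors differ by $O(\delta)$. By part (b) and $b/\eta\to0$, so do their $\alpha$, and hence their $y$ and $y'$. Since $\theta_i=T(z_i,\lambda_i)$ and $\tau\to0$, parts (a), (b) and (d) give
$$
\big\|[z_i-T(z_i,\lambda_i)]-[z_j-T(z_j,\lambda_j)]\big\|+|\lambda_i-\lambda_j|\le o(1)\,\delta.
$$
By (9) and regularity, the $C^1$ map $(z,\lambda)\mapsto(z-T(z,\lambda),\lambda)$ has an invertible Jacobian at $(\theta^\star,\lambda^\star)$. The left side is therefore at least $c\delta$, so $\delta=0$ for large $n$. ∎

The next result shows how widely the hypothesis holds.

**Proposition 2.** *Fix $\kappa\in(0,1)$.*

*(a) If $\log f$ is $C^2$ with everywhere negative definite Hessian, then $f$ is 1-regular.*

*(b) The densities that are 1-regular or 2-regular form an open dense subset of the admissible densities, in the topology of locally uniform convergence.*

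**Proof.** Let $K(u)=(\lambda^\star-\|u\|^2)_+$, so that $\ell(\cdot,\lambda^\star)=\lambda^\star-K*f$.

(a) Let $\theta$ range over a bounded convex set, and let $\|u\|^2<\lambda^\star$. The Hessian of $-\log[K(u)f(\theta+u)]$ in a direction $(\dot\theta,\dot u)$ is at least
$$
c\|\dot\theta+\dot u\|^2+2\|\dot u\|^2/\lambda^\star\ge2\varepsilon\|\dot\theta\|^2
$$
for some $\varepsilon>0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log(K*f)(\theta)+\varepsilon\|\theta\|^2$ is concave on that set. Thus $\log(K*f)$ has a negative definite Hessian everywhere, and its maximizer is unique and nondegenerate.

(b) For openness, let $f_t\to f$ locally uniformly, and hence in $L^1$. Then $\ell_t\to\ell$ uniformly for bounded $\lambda$, and the Hessians in $\theta$ converge locally uniformly. It follows that $\lambda_t^\star\to\lambda^\star$ and that the minimizers for $f_t$ approach $\mathcal M$. If $f$ is regular, then $\ell_t(\cdot,\lambda_t^\star)$ is eventually strongly convex on a fixed small ball around each point of $\mathcal M$. Each ball contains at most one minimizer, and it is nondegenerate.

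For denseness, we distinguish two cases.

- If $p_-<\kappa<p_+$, choose $\theta_\pm\in\mathcal M$ attaining $p_\pm$, and let $\psi(\theta)=\|\theta-\theta_-\|^2\|\theta-\theta_+\|^2$.
- Otherwise some $\theta_0\in\mathcal M$ has $p(\theta_0,\lambda^\star)=\kappa$. Let $\psi(\theta)=\|\theta-\theta_0\|^2$.

Convolution with $K$ multiplies the top-degree part of a polynomial by $\int K>0$, so it is invertible on polynomials of degree at most four. Choose a polynomial $P$ with $K*P=-\psi+\text{const}$. In the second case, choose the constant so that $P$ integrates to zero over $\{\|x-\theta_0\|^2\le\lambda^\star\}$.

Let $\tilde P$ be continuous and compactly supported, with integral zero, and equal to $P$ within distance $\sqrt{\lambda^\star}+1$ of $\mathcal M$. For small $\varepsilon>0$, the density $f+\varepsilon\tilde P$ is admissible. The perturbation changes $\ell(\cdot,\lambda^\star)$ by $\varepsilon\psi+\text{const}$ within distance one of $\mathcal M$, and by $O(\varepsilon)$ everywhere. The new minimizers are therefore the zeros of $\psi$, and they are nondegenerate. Their transmission probabilities still bracket $\kappa$, so $\lambda^\star$ is unchanged. ∎

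**Remark.** If $f$ is 2-regular and $p_-<\kappa<p_+$, both policies must be used, because $\bar p\to\kappa$. The fraction of sensors in the more active group tends to $(\kappa-p_-)/(p_+-p_-)$.

## 4. The critical dimension

We now let the density and its dimension depend on $n$. Suppose that $X$ has a finite fourth moment. Let $\Sigma$ be its covariance, $\|\Sigma\|$ the largest eigenvalue, and $\varsigma^2=\operatorname{Var}\|X\|^2$. We assume that
$$
Z=\frac{\|X\|^2-\sigma^2}{\varsigma}\ \text{ converges in law to }\mathcal N(0,1),\qquad\|\Sigma\|=o(\varsigma).\tag{H}
$$
For example, (H) holds if $d\to\infty$ and the coordinates are iid with a fixed law having a finite fourth moment.

The *effective dimension* is $D=2\sigma^4/\varsigma^2$, which equals $d$ for standard Gaussian data. Since $Z\ge-\sqrt{D/2}$, assumption (H) forces $D\to\infty$. Write $I(p)=\phi(\Phi^{-1}(p))$ and $v_0=\kappa(1-\kappa)$.

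We need two inequalities. The first will exclude designs that mix scheduled and event-triggered sensors. The second will exclude individual exceptional sensors.

**Lemma 3.** *(a) The function $F(p)=I(p)^2/(p(1-p))$, with $F(0)=F(1)=0$, is concave on $[0,1]$.*

*(b) For all real $s,t$, we have $|\Phi(s)-\Phi(t)|\le|s-t|\,\Phi(t)\bar\Phi(t)/\phi(t)$.*

**Proof.** The function $h=\phi/\bar\Phi$ is convex and satisfies $0<h'<1$ (Sampford, 1953). By symmetry and continuity, we may take $t>0$ in both parts.

(a) Let $p=\bar\Phi(t)$ and $q=1-p$. Using $I'=t$ and $I''=-1/I$, we differentiate $F=I^2/p+I^2/q$ twice to get
$$
\tfrac12pq\,F''(p)=q\,(h(t)-t)^2+p\,(h(-t)+t)^2-1.
$$
For $\xi\sim\mathcal N(0,1)$, the two squares are the squared conditional means of $\xi-t$ given $\xi>t$ and given $\xi<t$. They are at most the corresponding second moments, $1+t^2-th(t)$ and $1+t^2+th(-t)$. Also $qh(t)-ph(-t)=h(t)-h(-t)$. Hence
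$$
\tfrac12pq\,F''(p)\le-t\,[h(t)-h(-t)-t].
$$
The bracket is the logarithmic derivative of $\phi/(\Phi\bar\Phi)=h(t)+h(-t)$. This function is even and convex, so the bracket is nonnegative.

(b) By concavity of $\Phi$ on $[0,\infty)$, the chord slope over $s\ge0$ is largest at $s=0$. It remains to treat $s=-y\le0$. Put $a=\sqrt{2/\pi}$, so that $h(t)\le t+a$. It suffices to show $1-\Phi(-y)/\Phi(t)\le(t+y)/(t+a)$, that is,
$$
(a-y)\Phi(t)\le(t+a)\Phi(-y).
$$
This is trivial for $y\ge a$. For $y<a$ it follows from $2\Phi(t)\le1+at$, from $2\Phi(-y)\ge1-ay$, and from
$$
(t+a)(1-ay)-(a-y)(1+at)=(1-a^2)(t+y)\ge0.\qquad∎
$$

A *fixed schedule* lets the same $k$ sensors transmit whatever they observe. Its error is $(1-\kappa_n)\sigma^2$.

**Theorem 3 (Critical dimension).** *Assume (H), and suppose $D/D_c\to\rho\in[0,\infty]$, with $D_c$ as in (1). Then*
$$
\mathcal J_n^\star=(1-\kappa_n)\sigma^2-\varsigma\,\big[I(\kappa)(1-\sqrt\rho)_++o(1)\big].
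$$
*Optimal designs satisfy $\frac1n\sum_i(p_i-\kappa)^2\to0$ if $\rho<1$, and $\frac1n\sum_ip_iq_i\to0$ if $\rho>1$.*

**Proof.** Rescale $X$ so that $\sigma^2=D$ and $\varsigma=\sqrt{2D}$. Let $G(p)$ be the largest value of $\mathbf E[U\|X\|^2]$ among policies with transmission probability $p$. For $0<p<1$ it is attained by a threshold policy centered at zero, and $G'(p)$ is the upper $p$-quantile of $\|X\|^2$.

Put $H(p)=G(p)-Dp\ge0$. Since $\mathbf EZ^2=1$, assumption (H) implies that the quantile function of $Z$ converges in $L^1$. Hence $H/\sqrt{2D}\to I$ uniformly on $[0,1]$.

Let $\mathcal E=\Gamma-kD$ be the total improvement over a fixed schedule, and let
$$
W=k-\mathbf E[N\mathbf 1(N\le k)]=\mathbf E(k-N)_++k\eta
$$
be the expected unused capacity. We have $\sum_ia_ip_i=k-W$, and the third term in (2) is at most $\|m_i\|^2/p_i$. Therefore
$$
\mathcal E\le B-DW,\qquad B=\sum_i\Big[H(p_i)+\frac{\|m_i\|^2}{p_iq_i}\Big].\tag{10}
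$$

Since $m_i=\operatorname{Cov}(U_i,X_i)$, we have $\|m_i\|^2\le p_iq_i\|\Sigma\|$. Cauchy–Schwarz and Lemma 3(a) now give
$$
\frac{B}{n\sqrt{2D}}\le\frac1n\sum_iI(p_i)+o(1)\le\sqrt{F(\bar p)\,V/n}+o(1).\tag{11}
$$
For the unused capacity,
$$
W\ge\kappa_n\mathbf E|N-k|,\qquad\text{and}\qquad W\ge(1-o(1))\sqrt{V\log n}\ \text{ if }V\ge n/\log^3n.\tag{12}
$$
The first bound holds because $\mathbf E(N-k)_+\le n\eta$. For the second, either $k\eta\ge\sqrt{V\log n}$ or (F1) applies.

Take optimal designs, so that $\mathcal E\ge0$. By (10) and (11), $W=O(n/\sqrt D)=o(n)$. Thus $\bar p\to\kappa$ and $\eta\to0$. Pass to a subsequence on which $V/(nv_0)\to x\in[0,1]$, and put $\omega_n=(W/n)\sqrt{D/2}$. Then (10)–(12) give
$$
\frac{\mathcal E}{n\sqrt{2D}}\le I(\kappa)\sqrt x-\omega_n+o(1),\qquad\liminf\omega_n\ge I(\kappa)\sqrt{\rho x}\ \text{ if }x>0.\tag{13}
$$
This bounds the normalized improvement by $I(\kappa)(1-\sqrt\rho)_++o(1)$, which proves the formula for $\rho\ge1$. If $\rho>1$, it also forces $x=0$.

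For $\rho<1$, give every sensor the centered threshold policy with $p=\kappa_n-(1+\varepsilon)\sqrt{v_0\log n/n}$. By (3) and (F2), its gain is at least $nG(p)-O(D\sqrt n)$. Since $D=o(n)$, its normalized improvement is at least
$$
I(\kappa)\big(1-(1+\varepsilon)\sqrt\rho\big)-o(1).
$$
Letting $\varepsilon\to0$ proves the formula. Comparing with (13) along every subsequence, we find that optimal designs satisfy
$$
V\sim nv_0,\qquad\omega_n\to I(\kappa)\sqrt\rho.\tag{14}
$$
Finally, $\frac1n\sum_i(p_i-\bar p)^2=\bar p(1-\bar p)-V/n\to0$. ∎

**Remark (Interpretation).** Choosing which observations to send gains order $\sqrt D$ per sensor, because $\|X\|^2$ concentrates. A random load requires leaving a fraction of order $\sqrt{\log n/n}$ of the channel unused, at a cost of $D$ per slot. The two effects balance at $D_c$. Scheduling some of the sensors reduces the cost, but by Lemma 3(a) it reduces the gain at least in proportion. This is why there is no intermediate phase.

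## 5. Optimal designs for Gaussian observations

For $X\sim\mathcal N(0,\Sigma)$ we have $\varsigma^2=2\operatorname{tr}\Sigma^2$ and $D=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. By Lindeberg's theorem, (H) reduces to $\|\Sigma\|^2/\operatorname{tr}\Sigma^2\to0$. Let $R=\operatorname{tr}\Sigma/\|\Sigma\|$.

**Theorem 4 (Common threshold or fixed schedule).** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma=\Sigma_n$ is positive definite, $\|\Sigma\|^2/\operatorname{tr}\Sigma^2\to0$, and $D/D_c\to\rho\in[0,\infty]$. The following hold for all sufficiently large $n$.*

*(a) If $\rho<1$, the optimal design is unique. Every sensor uses the same policy $\mathbf 1(\|x\|^2>\lambda)$, and $\theta_i=\alpha_i=0$. The transmission probability is the maximizer of*
$$
G(p)\,\mathbf P\big(\mathrm{Bin}(n-1,p)\le k-1\big).\tag{15}
$$

*(b) If $\rho>1$, every optimal design has a set $S$ of $k$ sensors such that*
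$$
\mathbf P\big(\{i:U_i=1\}\ne S\big)\le e^{-cR},
$$
*where $c>0$ depends only on $\kappa$. Moreover, $\mathcal J_n^\star\ge(1-e^{-cR})(1-\kappa_n)\sigma^2$.*

*The conclusion of (a) also holds when $\Sigma$ is a fixed positive definite matrix.*

For standard Gaussian data, $D=R=d$. Passing to subsequences, (a) then holds whenever $\limsup d/D_c<1$, whether or not $d$ is bounded, and (b) holds whenever $\liminf d/D_c>1$.

**Proof.** We keep the notation and scaling of Theorem 3, so $\operatorname{tr}\Sigma=\operatorname{tr}\Sigma^2=D$ and $1\le\|\Sigma\|=o(\sqrt D)$. Take an arbitrary sequence of optimal designs.

*Part (a), step 1: a local limit.* Let $\epsilon_j$ be the squared eigenvalues of $\Sigma$ divided by $D$. They sum to one and are eventually at most $1/4$. By Bernoulli's inequality,
$$
|\mathbf Ee^{iuZ}|=\prod_j(1+2\epsilon_ju^2)^{-1/4}\le(1+u^2/2)^{-1}.
$$
Fourier inversion and dominated convergence show that the density of $Z$ converges uniformly to $\phi$. In particular, the density of $\|X\|^2$ is $O(D^{-1/2})$, so $G''\le-c\sqrt D$ on $(0,1)$.

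*Step 2: every sensor has $p_i\to\kappa$.* We have $\bar g\ge\Gamma/n\ge\kappa_nD$. Together with the proof of Theorem 3, this gives (8), so Proposition 1 applies.

Since $\eta\to0$, (4) gives $0<k-\mathbf EN\le W$. Put $\beta_n=\tau\sqrt{D/2}$. By Lemma 2 and (14),
$$
0\le\beta_n\le\sqrt\rho\,I(\kappa)/v_0+o(1).\tag{16}
$$

Let $t_i=(\nu_i-D)/\sqrt{2D}$ and $p_i^0=\mathbf P(\|X\|^2>\nu_i)$. The point $p_i^0$ maximizes $G(p)-\nu_ip$. Use $g_i\le G(p_i)+\|\Sigma\|$ and $\Lambda(\nu_i)\le\ell(0,\nu_i)$ in Proposition 1(c). This gives
$$
G(p_i)-\nu_ip_i\ge G(p_i^0)-\nu_ip_i^0-o(\sqrt D).
$$
By step 1, $p_i=p_i^0+o(1)=\bar\Phi(t_i)+o(1)$.

Theorem 3 provides a sensor $j_0$ with $p_{j_0}\to\kappa$. Thus $t_{j_0}\to t^\star=\bar\Phi^{-1}(\kappa)$ and $\mu\sim\nu_{j_0}\sim D$. Divide Proposition 1(d) by $\sqrt{2D}$ and use $D=o(n)$. For all $i,j$,
$$
t_i-t_j=(\beta_n+o(1))(p_j-p_i)+O\Big(\frac1{n\sqrt D}\Big)\big(|y_i-y_j|+|y_i'-y_j'|\big).\tag{17}
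$$
The last term is $o(1)$, because $y_i+y_i'=O(D)$. Taking $j=j_0$ and applying (16) and Lemma 3(b), we get
$$
|t_i-t^\star|\le\beta_n|\Phi(t_i)-\Phi(t^\star)|+o(1)\le(\sqrt\rho+o(1))|t_i-t^\star|+o(1).
$$
Since $\rho<1$, it follows that $t_i\to t^\star$ and $p_i\to\kappa$ uniformly in $i$.

*Step 3: every center is zero.* We have $\alpha_i=-(b_i/\eta)q_i\theta_i$. Proposition 1(a) therefore gives $z_i=(1+\delta_i)\theta_i$ with scalars $0\le\delta_i\to0$.

Suppose $Q=z_i^\top\Sigma^{-1}z_i>0$, and let $\xi(y)=z_i^\top\Sigma^{-1}y$. For $0\le s\le1$, let $\mathbf P_s$ be the law of $X-sz_i$ conditioned on $\|X-sz_i\|^2\le\lambda_i$. Its density on that centered ball is proportional to $f(y)e^{-s\xi(y)}$. Hence
$$
\mathbf E_0\xi=0,\qquad\frac{d}{ds}\mathbf E_s\xi=-\operatorname{Var}_s\xi,\qquad\mathbf E_1\xi=z_i^\top\Sigma^{-1}\theta_i-Q.
$$

The centered Gaussian measure of a ball does not increase as its center moves outward along a ray (Anderson, 1955). The conditioning event thus has probability at least $q_i$. Under $\mathbf P_s$, the density of $\xi$ is then at most $(q_i\sqrt{2\pi Q})^{-1}$. A density bounded by $M$ has variance at least $1/(12M^2)$, so $\operatorname{Var}_s\xi\ge\pi q_i^2Q/6$. Integrating over $s$ yields
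$$
Q=(1+\delta_i)\,z_i^\top\Sigma^{-1}\theta_i\le(1+\delta_i)(1-\pi q_i^2/6)\,Q.
$$
This is impossible for large $n$, since $q_i\to1-\kappa$. Hence $z_i=0$, and so $m_i=\theta_i=\alpha_i=0$.

*Step 4: the thresholds coincide.* Now $\lambda_i=\nu_i$, $y_i'=0$ and $y_i=G(p_i)$. Since $G'=O(D)$ near $\kappa$, equation (17) becomes
$$
t_i-t_j=(\beta_n+o(1))(p_j-p_i).
$$
By step 1, $|p_i-p_j|=(I(\kappa)+o(1))|t_i-t_j|$. Letting $s\to t$ in Lemma 3(b) shows $I(\kappa)^2\le v_0$. With (16) we obtain $|t_i-t_j|\le(\sqrt\rho+o(1))|t_i-t_j|$, so $t_i=t_j$.

The gain per sensor of a common centered threshold is (15). The first factor is positive and strictly concave. The second is the tail of a $\mathrm{Beta}(k,n-k)$ law, and so is log-concave. The maximizer is therefore unique, as Zhang et al. (2022) showed in the scalar case.

For fixed $\Sigma$, Theorem 2 and Proposition 2(a) show that all policies coincide. In particular $q_i\to1-\kappa$. Step 3 and the uniqueness argument then apply unchanged.

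*Part (b), step 1: sharper bounds for nearly deterministic designs.* Let $w_i=\min\{p_i,q_i\}$ and $w=\sum_iw_i$, so that $V\le w\le2V$. By Theorem 3, $w=o(n)$.

For a random variable $Y$, an event $A$ and $u>0$, Jensen's inequality gives
$$
u\,\mathbf E[Y\mid A]\le\log\mathbf Ee^{uY}+\log(1/\mathbf P(A)).
$$
For $Y=\pm(\|X\|^2-D)$ and $u\le1/(4\|\Sigma\|)$, we have $\log\mathbf Ee^{uY}\le2Du^2$. Apply the inequality to the less likely of an event and its complement, first with these $Y$ and then with linear functionals of $X$. We obtain
$$
H(p_i)\le w_i\Big(2Du+\frac1u\log\frac1{w_i}\Big),\qquad\frac{\|m_i\|^2}{p_iq_i}\le4\|\Sigma\|\,w_i\log\frac1{w_i}.
$$
Concavity gives $\sum_iw_i\log(1/w_i)\le w\log(n/w)$. From (10) and $\mathcal E\ge0$ we conclude that
$$
DW\le B\le2w\Big(Du+\frac1u\log\frac nw\Big),\qquad0<u\le\frac1{4\|\Sigma\|},\tag{18}
$$
where the right side is zero if $w=0$. The choice $u=D^{-1/2}$ yields
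$$
DW\le B\le2w\sqrt D\log(en/w).\tag{19}
$$

Next, let $M$ be the difference of two independent copies of $N$. Then $\mathbf EM^2=2V$ and $\mathbf EM^4\le2V+12V^2$. Hölder's inequality gives $\mathbf E|M|\ge2V/\sqrt{1+6V}$. Since $\mathbf E|M|\le2\mathbf E|N-k|$, (12) implies
$$
W\ge\kappa_nV/\sqrt{1+6V}.\tag{20}
$$

*Step 2: the variance is less than one.* Recall that $D\ge cn/\log n$. If $V\ge n/\log^3n$, then (12) and (19) give
$$
c\le\sqrt{w/n}\,\log(en/w),
$$
which contradicts $w=o(n)$. If $1\le V<n/\log^3n$, then (19) and (20) give
$$
\sqrt D\le C\sqrt w\log(en/w)=O\big(\sqrt n\,\log\log n/\log^{3/2}n\big),
$$
which contradicts the lower bound on $D$. Hence $V<1$ for large $n$.

*Step 3: the variance is exponentially small.* Now (20) gives $W\ge c_1w$ with $c_1=\kappa/6$. Take $u=c_1/(4\|\Sigma\|)$ in (18). Then $2Du\le c_1D/2$, and so
$$
w\le n\,e^{-c_1^2R/16}.
$$
We have $R\ge\sqrt D$, which grows faster than $\log n$. By this and (19), both $w$ and $B$ are at most $e^{-cR}$ for large $n$.

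Except with probability at most $w$, the transmitting set is $S=\{i:p_i>1/2\}$. Also $\kappa_n\mathbf E|N-k|\le W\le B/D\to0$, which forces $|S|=k$. Finally, $\mathcal E\le B\le e^{-cR}$ gives the bound on $\mathcal J_n^\star$. ∎

## 6. An example of symmetry breaking

Identical policies can fail badly even for scalar data. Let $\kappa=2/3$ and $0<\varepsilon\le1/20$. Consider the following mixture, which we leave uncentered and in which the second parameters are variances:
$$
X\sim(\tfrac13-\varepsilon)\,\mathcal N(0,\varepsilon)+(\tfrac23+\varepsilon)\,\mathcal N(L,1).
$$

**Proposition 3.** *If $L$ is sufficiently large in terms of $\varepsilon$, then $\lim_n\mathcal J_n^\star\le4\varepsilon$, whereas for all large $n$ every design with identical policies has $\mathcal J_n\ge1/160$.*

**Proof.** For each component, consider the policy that stays silent with the posterior probability of that component. The two policies have silence probabilities $\frac13-\varepsilon$ and $\frac23+\varepsilon$. Their values of $\sigma^2-g$ are $(\frac13-\varepsilon)\varepsilon$ and $\frac23+\varepsilon$. Giving the second policy the weight $\varepsilon/(\frac13+2\varepsilon)\le3\varepsilon$ makes the mean transmission probability $2/3$. Averaging (5) yields $\mathcal J_\infty(2/3)\le4\varepsilon$, and Theorem 1 applies.

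Now let all sensors use one policy, with silence probability $q$. If $q<\frac13-\frac\varepsilon2$, then $\mathbf P(N\le k+1)\to0$ uniformly. By (3), the error is then $\sigma^2-o(1)$, and $\sigma^2>2/3$. Otherwise we use the bound $\mathcal J_n\ge\mathbf E[(1-U)(X-\theta)^2]$, also from (3).

If $\theta\le L/2$, note that the sensor is silent on a draw from the second component with probability at least $\varepsilon/2$. For large $L$, at least $\varepsilon/4$ of this mass lies above $3L/4$. The error is then at least $\varepsilon L^2/64\ge1$.

If $\theta>L/2$, then $\mathbf P(|X-\theta|\le1/4)\le1/5$ for large $L$, while $q>3/10$. The error is then at least $\frac1{10}\cdot\frac1{16}$. ∎

The reduction to a single policy in Vasconcelos (2021, Theorem 1) therefore fails for some smooth densities of full support. The lower bound is uniform over policies, so no amount of training data removes this loss from a method that gives every sensor the same policy.

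## 7. Conclusions and future work

We have found two ways in which a common threshold ceases to be optimal. In fixed dimension the cause is a duality gap, and for generic densities the exact optimum for large $n$ needs at most two groups of sensors. In growing dimension the cause is the capacity left unused to avoid collisions. For Gaussian data with no dominant direction, a common threshold is the unique optimum below the critical dimension (1), and a fixed schedule is optimal up to an exponentially small relative error above it.

Our results assume a known density, a capacity proportional to $n$, and collisions that do not reveal who transmitted. The proofs give no explicit value of $n$ beyond which the exact statements hold, and they do not describe the optimizers at $\rho=1$. Further questions are how the transition moves when $k=o(n)$, and how many samples are needed to learn the two-group design.
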